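# LINEAR TIME-VARYING CONTROLLERS ARE UNIVERSAL FOR ANALYTIC PLANTS WITH NONLINEAR INPUT-OUTPUT BEHAVIOR

Claude

*Autonomous unpublished manuscript*

**Abstract:** The projection operator of trajectory optimization uses linear time-varying feedback, usually regarded as a local device. We show that, with a few controller states and a feedforward term, such feedback can approximate nonlinear feedback in the large. Consider a real analytic plant and a compact set of initial states, from none of which the input-output map is affine. The closed loop trajectories of any locally Lipschitz, finite dimensional output feedback controller can be reproduced to within ε by a linear controller, uniformly over these states, a finite horizon, and a compact family of uniformly Lipschitz commands. The order of the linear controller is independent of ε and of the dimension of the plant, and its gains and noise sensitivity are polynomial in 1/ε. The nonaffinity hypothesis is necessary. If it holds at every state and the plant is observable with m inputs, then order max(m,2) suffices, with no bound on the gains, to reproduce any continuous sampled state feedback from the output alone. One such controller is ε-optimal, for a given finite horizon cost, outside a set of initial states of probability ε. The idea is to make the plant perform the multiplications that the controller cannot.

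**Keywords:** nonlinear optimal control, nonlinear projection operators, linear time-varying feedback, output feedback, universal approximation.

## 1. PROBLEM SETTING

We consider plants

\[ \dot x=f(x,u),\qquad y=h(x), \tag{1} \]

with \(x\) in an open set \(\Omega\subset\mathbb R^n\), \(u\) in an open convex set \(U\subset\mathbb R^m\), and \(y\in\mathbb R^p\). The maps \(f\) and \(h\) are real analytic. Inputs are piecewise continuous with values in compact subsets of \(U\). Unknown parameters and the states of disturbance generators may be included in \(x\).

The optimization method of (Hauser, 2002) rests on the tracking law

\[ u=\mu(t)+K(t)(\alpha(t)-x), \tag{2} \]

which sends a curve \((\alpha,\mu)\) to a trajectory. This projection operator is well behaved near an exponentially stabilized trajectory (Hauser and Meyer, 1998), and its usefulness depends on the size of its domain. A law of the same form is what a Riccati based optimizer delivers for implementation. How much is lost, far from the nominal trajectory, because the law is linear?

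We answer this question for controllers with memory. A *linear controller of order \(N\)* is a system

\[ \dot z=A(t)z+B(t)(y,r)+b(t),\qquad u=(z_1,\dots,z_m), \tag{3} \]

with \(z\in\mathbb R^N\), piecewise constant coefficients, and a prescribed \(z(0)\). The signal \(r(t)\in\mathbb R^q\) is a command, for example a curve to be tracked. Thus (3) is a law of the form (2), using measured variables only, for the plant preceded by a bank of integrators. We compare it with nonlinear controllers

\[ \dot s=\varphi(t,s,y,r),\qquad u=\kappa(t,s,y,r),\qquad s(0)=0, \tag{4} \]

where \(s\in\mathbb R^k\), the maps \(\varphi,\kappa\) are locally Lipschitz, and \(\kappa\) takes values in \(U\).

If the plant responds affinely to its input, then the loop (1), (3) responds affinely to \(r\), and so cannot imitate a general controller (4). This turns out to be the only obstruction. We prove the following.

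- On a compact set of initial states from which the response is not affine, every controller (4) can be approximated in closed loop, over a finite horizon, by linear controllers of fixed order and polynomial gain (Theorem 4.1). No controllability, observability, or minimum phase property is assumed.
- If the plant is observable and its response is affine from no state, then order \(\max(m,2)\) suffices to compute any continuous state feedback from the output (Theorem 5.1).
- Under the latter hypotheses, controllers of that order come arbitrarily close, in probability, to the optimal cost of a controller that knows the state. For globally Lipschitz plants with a globally stabilizing state feedback, one of them drives every state to the origin (Section 6).

Linear controllers are known to stabilize nonlinear plants in the large under structural hypotheses, such as triangular form with linear growth (Qian and Lin, 2002). The general semiglobal output feedback theorems of (Teel and Praly, 1995; Shim and Teel, 2003) use nonlinear controllers. Diffeomorphisms are approximated using polynomial state feedback in (Agrachev and Caponigro, 2010). They are approximated using all affine vector fields and one particular nonlinear field in (Duan and Cai, 2023), which amounts to measuring and actuating every state.

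The closest construction is that of (Luo and Miller, 2002; Miller, 2003; Miller, 2006), where a linear periodic controller probes an uncertain *linear* plant to estimate an ideal control signal. We borrow its alternation of probing and control. There the plant multiplies a signal by unknown parameters, and the loop remains linear. Here it multiplies two signals together. Obtaining products from differences of a nonaffine function, with a few registers for storage, is a device from neural network theory (Kidger and Lyons, 2020). Section 5 enlarges a family of available motions by taking limits, in the manner of (Jurdjevic and Kupka, 1985).

The results concern what linear controllers can do in principle. The constructions use fast switching and large gains, and no claim is made for the memoryless law (2) itself.

## 2. AFFINE AND NONAFFINE STATES

For \(c\in U\), let \(\Phi^c_t\) be the flow of \(f(\cdot,c)\), and let \(L_ca=Da\cdot f(\cdot,c)\). For \(\mathbf c=(c_1,\dots,c_\ell)\in U^\ell\), put

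\[ H_\ell(x,\mathbf c)=L_{c_1}\cdots L_{c_\ell}h(x),\qquad H_0=h. \]

A state \(x\) is *affine* if \(H_\ell(x,\cdot)\) is an affine function on \(U^\ell\) for every \(\ell\), and *nonaffine* otherwise. The plant is *observable* if the functions \(H_\ell(\cdot,\mathbf c)\) separate the points of \(\Omega\) (cf. (Hermann and Krener, 1977)). By analyticity, both notions are unchanged when \(U\) is replaced by a nonempty open convex subset.

**Proposition 2.1.**

(a) A state \(x_0\) is affine if and only if, for each \(T\), the output is an affine function of the input on every convex set of inputs for which the solution from \(x_0\) exists on \([0,T]\).

(b) The nonaffine states form an open set. Along a trajectory, either all states are affine or none is.

**Proof:** (a) The output at the end of a step input is

\[ Y(\mathbf t,\mathbf c)=h\big(\Phi^{c_\ell}_{t_\ell}\circ\cdots\circ\Phi^{c_1}_{t_1}(x_0)\big). \]

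This function is analytic, and its \(\mathbf t\)-derivatives at \(\mathbf t=0\) are \(L_{c_1}^{j_1}\cdots L_{c_\ell}^{j_\ell}h(x_0)\). If the output is affine in the input, then so are these derivatives, which include \(H_\ell(x_0,\cdot)\).

Conversely, if \(x_0\) is affine, then \(D^2_{\mathbf c}Y(\cdot,\mathbf c)\) has zero Taylor series at \(0\). Every \(\mathbf t\ge0\) in its domain is joined to \(0\) by shrinking \(t_\ell,\dots,t_1\) in turn, so it vanishes at all such \(\mathbf t\). This proves the claim for step inputs. Uniform approximation gives the general case.

(b) The set \(Z\) of affine states is the common zero set of the second \(\mathbf c\)-derivatives \(\nu\) of the \(H_\ell\), so it is closed. Each \(L_c^j\nu\) is again such a derivative. Hence, for \(x\in Z\), the analytic function \(t\mapsto\nu(\Phi^c_t(x))\) vanishes. Thus \(Z\) is invariant under step inputs, forward and backward in time. Since \(Z\) is closed, the same holds for all inputs. ∎

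For a controllable plant it is therefore enough to test one state. As an example, take a pendulum with unknown parameters,

\[ \ddot y=\theta_1\sin y+\theta_2u,\qquad x=(y,\dot y,\theta_1,\theta_2),\qquad \theta_1\theta_2\ne0,\quad U=\mathbb R. \tag{5} \]

For fixed \(\theta\), any two states are joined by a trajectory. If the state \(y=\dot y=0\) were affine, doubling the input would double the output, forcing \(\sin2y=2\sin y\). So every state is nonaffine. The plant is also observable, since \(H_0,\dots,H_4\) determine \(y\), \(\dot y\), \(\theta_2\), \(\theta_1\sin y\), and \(\theta_1\cos y\).

## 3. CALCULATING WITH THE PLANT

We first work with sampled controllers, and call the components of \(z\) *registers*. The first \(m\) registers are the plant input \(u\). Another \(m\), denoted \(c\), store the input that is being held.

A *program* is a finite list of steps. Each step consists of an instruction

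\[ z\leftarrow Az+B(y,r)+b \tag{6} \]

followed by a wait of prescribed length, possibly zero, during which \(z\) is constant and the plant evolves. In a *\(\sigma\)-run*, \(z\) may be displaced by at most \(\sigma\) after each instruction, and \(x\) by at most \(\sigma\) after each wait.

Constants in \(O(\cdot)\) and exponents \(\gamma\) may depend on the plant and on the compact sets and functions involved, but not on the accuracy.

**Lemma 3.1.** Let \(X\subset\Omega\) and \(U_1\subset U\) be compact, and let \(\ell\ge0\). For all small \(\delta>0\) there are times \(0=t_1\le\dots\le t_{2^\ell}=O(\delta)\), weights \(|\beta_j|\le\delta^{1-2^\ell}\), and indices \(i_j\) with the following property. If \(x(0)\in X\), \(\mathbf c\in U_1^\ell\), and \(u=c_{i_j}\) on \([t_j,t_{j+1})\), then

\[ \sum_j\beta_j\,y(t_j)=H_\ell(x(0),\mathbf c)+O(\delta). \]

**Proof:** For \(\ell=0\), read \(y(0)\). For \(\ell\ge1\), let \(a=H_{\ell-1}(\cdot,c_2,\dots,c_\ell)\) and use the induction hypothesis on a compact neighborhood of \(X\).

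Read \(a\) with parameter \(\delta^2\), apply \(c_1\) for time \(\delta\), and read \(a\) again with parameter \(\delta^2\). With \(x=x(0)\), the two readings are

\[ a(x)+O(\delta^2)\qquad\text{and}\qquad a(x+\delta f(x,c_1))+O(\delta^2). \]

Their difference divided by \(\delta\) is \(L_{c_1}a(x)+O(\delta)\). ∎

Let \(g\) be a real function on a cube, whose arguments are registers or fixed affine functions of registers. We call \(g\) *computable* if, for every compact set \(X\) of nonaffine states and every compact \(U_1\subset U\), there is a \(\gamma\) such that, for all small \(\delta\), some program has these properties:

- It has at most \(\delta^{-\gamma}\) steps, coefficients at most \(\delta^{-\gamma}\), and duration at most \(\delta\). It assigns only \(u\), a result register, and scratch registers, and it ignores their initial contents.
- In every \(\delta^\gamma\)-run starting with \(x\in X\), \(c\in U_1\), and arguments in the cube, the result is within \(\delta\) of the value of \(g\). Throughout the run, \(u\) is within \(\delta\) of \(c\), the assigned values are at most \(\delta^{-\gamma}\), and \(x\) and the unassigned registers move by at most \(\delta\).

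It suffices to verify this with \(O(\delta)\) in place of \(\delta\), since \(\delta\) can then be replaced by \(\delta^2\). The next result is the key to Theorem 4.1.

**Proposition 3.2.** The product \((a,b)\mapsto ab\) is computable on \([-2,2]^2\), with three scratch registers.

**Proof:** We first compute a product with an unknown weight. If \(x\) is nonaffine, then some component \(H^i_\ell(x,\cdot)\) is analytic and not affine on \(U^\ell\). At any point \((c,\dots,c)\), its Taylor series therefore has a nonzero homogeneous term of some degree \(d\ge2\). Hence there are \(v_1,\dots,v_\ell\in\mathbb R^m\) for which

\[ \nu(x,c):=G^{(d)}(0)\neq0,\qquad G(\theta)=H^i_\ell(x,c+\theta v_1,\dots,c+\theta v_\ell). \]

With \(\ell,i,d\) and the \(v_j\) fixed, this formula defines a smooth function \(\nu\) on \(\Omega\times U\).

For \(e\in[0,1]^d\), put \(\theta_e=\delta(e_1a+e_2b+e_3+\dots+e_d)\). For bounded \(a,b\),

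\[ \delta^{-d}\sum_{e\in\{0,1\}^d}(-1)^{d-|e|}G(\theta_e)=ab\int_{[0,1]^d}G^{(d)}(\theta_e)\,de=ab\,\nu(x,c)+O(\delta). \tag{7} \]

Read the \(2^d\) values \(G(\theta_e)\) in succession, using Lemma 3.1 with parameter \(\delta^{d+1}\). The required inputs \(c+\theta_ev_j\) are *affine* in \(c,a,b\), and they lie within \(O(\delta)\) of \(c\). The left side of (7) becomes a linear combination of output samples, which is accumulated in one register. Only instructions of the form (6) are needed.

The state moves by \(O(\delta^{d+1})\) in total, so all the readings refer to the initial \(x\) up to \(O(\delta^{d+1})\). We obtain \(ab\,\nu(x,c)+O(\delta)\), in time \(O(\delta^3)\), uniformly on compact sets.

This program has a number of steps independent of \(\delta\). Near the unperturbed run, each step is a Lipschitz map of \((x,z)\) with constant polynomial in \(1/\delta\). Perturbations bounded by a high enough power of \(\delta\) thus change every quantity by at most \(\delta^3\).

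We now remove the weight. By compactness, finitely many such functions \(\nu_1,\dots,\nu_R\) have no common zero on \(X\times U_1\). After multiplication by a constant,

\[ 0<\omega_0\le\omega:=\sum_j\nu_j^2\le1\quad\text{on }X\times U_1. \]

Starting from \(w=0\), repeat the assignment

\[ w\leftarrow w+\sum_j\nu_j\,(\nu_j\,ab-\nu_j\,w). \]

Each summand takes three weighted products, two of them with one argument equal to \(1\). The scratch registers hold the current weighted product, the bracket, and the partial sum.

As long as \(|w|\le5\), one round replaces \(w-ab\) by \((1-\omega)(w-ab)+O(\delta)\). So \(|w|\le5\) persists, and \(w=ab+O(\delta)\) after \(O(\log(1/\delta))\) rounds. The total duration, and the total drift of \(x,c,a,b\), are \(O(\delta^3\log(1/\delta))\). This drift is absorbed in the error terms. ∎

**Proposition 3.3.** Every Lipschitz function \(g\) on a cube is computable, with seven scratch registers.

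**Proof:** Rescale the cube to \([-1,1]^d\) and take \(M=\lceil\delta^{-2}\rceil\). The Fejér mean of degree \(M\) of \(g(\cos\theta_1,\dots,\cos\theta_d)\) gives a polynomial

\[ P(a)=\sum_{j\in\{0,\dots,M\}^d}p_j\prod_{i=1}^dT_{j_i}(a_i),\qquad |p_j|\le2^d\|g\|_\infty, \]

where the \(T_j\) are the Chebyshev polynomials. It satisfies \(\|P-g\|_\infty=O(M^{-1}\log M)=O(\delta)\).

Evaluate \(P\) term by term, using \(T_{j+1}=2aT_j-T_{j-1}\) and Proposition 3.2 with accuracy \(\eta=\delta^{2d+6}\). This takes \(O(M^{d+1})\) products. It needs four more scratch registers, for two Chebyshev values, the running product, and the result of a multiplication. Take the perturbations so small that their sum over the whole program is at most \(\eta\).

Each step of the recurrence then commits an error \(O(\eta)\), as long as the computed values lie in \([-2,2]\). Write \(a=\cos\theta\). After \(j\) further steps, such an error has been multiplied by \(\sin((j+1)\theta)/\sin\theta\), which is at most \(j+1\) in modulus. Each computed \(T_j\) is thus accurate to \(O(M^2\eta)\), and the values do stay in \([-2,2]\).

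The total error is \(O(M^{d+2}\eta)=O(\delta^2)\). The duration is \(O(M^{d+1}\eta)\), so \((x,c)\) stays in a small compact neighborhood of \(X\times U_1\). Proposition 3.2 applies there because the nonaffine states form an open set. All sizes are polynomial in \(1/\delta\). ∎

## 4. APPROXIMATION OF NONLINEAR CONTROLLERS

**Theorem 4.1.** Let \(Q\subset\Omega\) be a compact set of nonaffine states. Let \(\mathcal R\subset C([0,T],\mathbb R^q)\) be a compact set of commands with a common Lipschitz constant. Suppose that the loop (1), (4) has a solution \((\bar x,\bar s,\bar u)\) on \([0,T]\) for each \(x(0)\in Q\) and \(r\in\mathcal R\).

Then there is a \(\gamma\) such that, for all small \(\varepsilon>0\), some linear controller (3) of order at most \(6(k+m+p+q)+20\) achieves

\[ |x-\bar x|\le\varepsilon\ \text{ on }[0,T],\qquad |u-\bar u|\le\varepsilon\ \text{ on }[\varepsilon,T], \tag{8} \]

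for all \(x(0)\in Q\), all \(r\in\mathcal R\), and all measurement errors in \((y,r)\) of size at most \(\varepsilon^\gamma\). Its coefficients are bounded by \(\varepsilon^{-\gamma}\) and switch at most \(\varepsilon^{-\gamma}\) times. The input stays in a compact subset of \(U\) independent of \(\varepsilon\).

Conversely, if a compact set \(Q\) contains an affine state, then there are \(T\), \(\mathcal R\), and a controller (4) as above for which no linear controller, of any order or gain, achieves (8) for small \(\varepsilon\).

**Proof:** By continuous dependence, the nominal solutions fill a compact set. By Proposition 2.1(b), their plant states have a compact neighborhood \(X\) of nonaffine states. Choose a box containing \([0,T]\) times a neighborhood of all the values \((\bar s,\bar y,r)\). Fix \(c_0\in U\). Choose a compact convex \(U_1\subset U\) whose interior contains \(c_0\) and the image of the box under \(\kappa\).

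**Algorithm (linear imitation of a nonlinear controller)**

> **given** \(\Delta=T/J\), \(t_j=j\Delta\), and registers \(s=0\), \(u=c=c_0\)
>
> **for** \(j=0,\dots,J-1\)
>
> - *read:* store \((t_j,y(t_j),r(t_j))\)
> - *compute:* obtain the values \(\hat\varphi,\hat\kappa\) of \(\varphi,\kappa\), one component at a time, by Proposition 3.3 with \(\delta=\Delta^2\)
> - *update:* \(s\leftarrow s+\Delta\hat\varphi\), \(c\leftarrow\hat\kappa\), \(u\leftarrow\hat\kappa\)
> - *wait* until \(t_{j+1}\)
>
> **end**

This program uses \(3m+2k+p+q+8\) registers. Consider a \(\sigma\)-run, where \(\sigma\) is a power of \(\Delta\) so high that Proposition 3.3 applies and the perturbations in one period sum to at most \(\Delta^2\). Let

\[ e_j=\max_{i\le j}\big(|x(t_i)-\bar x(t_i)|+|s(t_i)-\bar s(t_i)|\big). \]

During the first period the input is within \(O(\Delta^2)\) of \(U_1\), so \(e_1=O(\Delta)\).

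During period \(j\ge1\), the input is within \(O(\Delta^2)\) of the value of \(\kappa\) at the data of time \(t_{j-1}\) or \(t_j\). The functions \(\bar u\) are uniformly Lipschitz, so \(|u-\bar u|\le C(e_j+\Delta)\) in this period. The usual estimate for Euler's method gives

\[ e_{j+1}\le(1+C\Delta)e_j+C\Delta^2. \]

For small \(\Delta\), induction shows that the run stays in the chosen compact sets and that \(e_j=O(\Delta)\) for all \(j\).

We next put the program in the form (3). Add a second bank of registers \(\tilde z\). Replace each instruction (6) by two phases, each of length \(\tau\):

\[ \dot{\tilde z}=\tau^{-2}\big(Az+B(y,r)+b-\tilde z\big),\quad\dot z=0;\qquad\text{then}\qquad \dot z=\tau^{-2}(\tilde z-z),\quad\dot{\tilde z}=0. \]

Both banks are frozen during waits. Shorten the last wait of each period so that the period still has length \(\Delta\).

During the two phases, \(u\) stays on the segment between its old and new values, so \(x,y,r\) change by \(O(\tau)\). The coefficients, the register values, and the number of steps are all polynomial in \(1/\Delta\). With measurement errors at most \(\tau\), each instruction is therefore carried out with error at most \(\Delta^{-\gamma_1}(\tau+e^{-1/\tau})\), for a fixed \(\gamma_1\). The changes in timing displace \(x\) by at most \(\Delta^{-\gamma_1}\tau\) per step.

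Take \(\tau\) to be a high enough power of \(\Delta\). By induction on the steps, the continuous time loop is then a \(\sigma\)-run. Consequently \(|x-\bar x|=O(\Delta)\) on \([0,T]\), and \(|u-\bar u|=O(\Delta)\) on \([2\Delta,T]\). Choosing \(\Delta\) to be a small multiple of \(\varepsilon\) proves the first part.

For the converse, let \(x_0\in Q\) be affine. Take the constant commands \(r\in[-1,1]\) and the controller \(\kappa=c_0+\min(r^2,1)v\), with \(v\ne0\) and \(T\) small. Suppose that a linear controller gives solutions from \(x_0\) on \([0,T]\) for all these commands.

The inputs produced by commands near a given one lie in a convex set on which the plant has solutions. By Proposition 2.1(a) and the linearity of (3), averaging the signals \((z,u,y)\) of two such commands gives those of their average. So \(u(T)\) is a locally affine, and hence affine, function of \(r\). It differs from \(c_0+r^2v\) by at least \(|v|/2\) at one of \(r=0,\pm1\). ∎

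With \(y=x\) and \(r=(\alpha,\mu)\), the theorem applies to the projection operator defined by any nonlinear tracking controller (4). On a compact, uniformly Lipschitz family of curves in its domain, however large, that operator is approximated in the sense of (8) by a linear controller.

There is also an infinite horizon version, which needs nonaffinity at one point only.

**Corollary 4.2.** Suppose that (4) is time invariant and has no command. Suppose that the loop (1), (4) has an asymptotically stable equilibrium \((x^*,s^*)\) with \(x^*\) nonaffine. Let \(Q\times\{0\}\) be a compact subset of its basin. Then, for each \(\varepsilon>0\), some *periodic* linear controller of the order given above achieves \(|x(t)-\bar x(t)|\le\varepsilon\) for all \(t\ge0\) and all \(x(0)\in Q\).

**Proof:** By Proposition 2.1(b), all plant states in the basin are nonaffine. Choose a closed ball \(B_\rho\) about the equilibrium, inside the basin, from which nominal solutions stay within \(\varepsilon/4\) of the equilibrium. Choose \(T\) so that all nominal solutions from \((Q\times\{0\})\cup B_\rho\) are in \(B_{\rho/2}\) at time \(T\).

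The algorithm need not store \(t_j\), so it is periodic. The estimate \(e_j=O(\Delta)\) holds uniformly for these initial values of \((x,s)\), and for any initial \(c\in U_1\). For small \(\Delta\), the run is therefore in \(B_\rho\) at the times \(T,2T,\dots\). Between consecutive multiples of \(T\), it stays within \(\varepsilon/2\) of the nominal solution restarted from its current state. The claim follows. ∎

## 5. CONTROLLERS OF LOW ORDER

In this section and the next, we assume that **every state is nonaffine and the plant is observable**. If we give up the bound on the gains, the input registers can do all the work. The controller is then

\[ \dot u=A(t)u+B(t)y+b(t). \tag{9} \]

When \(m=1\), we add a dummy input on which \(f\) does not depend. So we may assume \(m\ge2\), and (9) has order \(\max(m,2)\) for the original plant.

**Theorem 5.1.** Let \(w^*:\Omega\to U\) be continuous. Let \(U'\) be a bounded open convex set with closure in \(U\). Let \(Q\subset\Omega\times U'\) be compact, with \(w^*(x)\in U'\) for all \((x,u)\in Q\). For each \(\varepsilon>0\), there is a controller (9) of duration at most \(\varepsilon\) under which every solution from \(Q\) keeps \(u\) in \(U'\), keeps \(x\) within \(\varepsilon\) of \(x(0)\), and ends with \(|u-w^*(x(0))|\le\varepsilon\).

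The proof needs some preparation. Translate so that \(0\in U'\). Choose an open set \(\Omega'\) with compact closure \(X\subset\Omega\) such that \(Q\subset\mathcal D:=\Omega'\times U'\).

Let \(C\subset\mathcal D\) be compact and \(\Psi:C\to\mathcal D\) continuous. Say that \(\Psi\) *takes time \(\tau\)* if, for every \(\eta>0\), some controller (9) of duration at most \(\tau+\eta\) keeps all solutions from \(C\) in \(\mathcal D\) and has end map within \(\eta\) of \(\Psi\). Call \(\Psi\) *instantaneous* if it takes time zero. We use three facts.

- Times add under composition. Indeed, choose the controller for the second map first. By continuous dependence, it works on a neighborhood of the image of the first map. Then choose the first controller accurately enough.
- A uniform limit, with values in \(\mathcal D\), of maps whose times tend to zero is instantaneous.
- The flow of (9) with constant coefficients and \(x\) frozen is instantaneous, provided that it stays in \(\mathcal D\). To see this, multiply the coefficients by a large factor and divide the duration by that factor.

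Define scalings and shears by

\[ E_\lambda(x,u)=(x,\lambda u),\qquad S_w(x,u)=(x,u+w(x)). \]

By convexity, \(E_\lambda\) with \(\lambda>0\) is instantaneous on each compact set that it maps into \(\mathcal D\). Let \(W\) be the set of \(w\in C(X,\mathbb R^m)\) such that every \(S_{\rho w}\), \(\rho>0\), has this same property.

**Lemma 5.2.** We have \(W=V^m\), where \(V\) is a closed linear subspace of \(C(X)\) containing \(1\) and the components of \(h\). If \(w\in W\) is smooth near \(X\) and \(w(X)\subset U'\), then \(Dw\cdot f(\cdot,w)\in W\).

**Proof:** The set \(W\) is closed under uniform limits and positive multiples, and it contains every \(Bh+b\). Since

\[ S_{\rho w}=E_\lambda^{-1}S_{\lambda\rho w}E_\lambda, \]

we may check membership after scaling \(u\) and \(\rho\) by a small common factor. After that scaling, the compositions in the next paragraph stay in \(\mathcal D\).

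Composing shears shows that \(W\) is closed under addition. A matrix \(A\) with positive determinant is a product of two matrix exponentials, by polar decomposition. So \(u\mapsto Au\) and its inverse are instantaneous for small \(u\), and conjugation gives \(AW\subset W\).

Singular matrices are limits of matrices with positive determinant. Since \(m\ge2\), every matrix is a sum of singular ones. Thus \(AW\subset W\) for all \(A\), which proves the first claim.

For the second, let \(F_t\) be the flow of the plant with \(u\) frozen. It takes time \(t\). As \(\lambda\to0\), we have, uniformly on compact sets,

\[ E_\lambda^{-1}S_{-w}F_{\rho\lambda}S_wE_\lambda(x,u)=\big(x,\;u-\rho\,Dw(x)f(x,w(x))\big)+O(\lambda). \]

If the limit maps a given compact set into \(\mathcal D\), then so does each partial composition on the left, for small \(\lambda\). The left side then takes time \(\rho\lambda\). Hence \(-Dw\cdot f(\cdot,w)\in W\). ∎

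Let \(V_0\) be the set of elements of \(V\) that are smooth near \(X\).

**Lemma 5.3.** The space \(V_0\) is an algebra, and \(L_cV_0\subset V_0\) for all \(c\in U'\).

**Proof:** Let \(a,b\in V_0\), \(c\in U'\), and \(v\in\mathbb R^m\setminus\{0\}\). Choose \(v'\) independent of \(v\). Apply Lemma 5.2 to \(w=c+s\,a\,v'+t\,b\,v\), with \(s,t\) small. Apply to the result a linear functional that equals \(1\) on \(v'\) and \(0\) on \(v\). Dividing by \(s\) and letting \(s\to0\) gives

\[ Da\cdot f(\cdot,\,c+t\,b\,v)\in V. \]

Write \(L_c'\) and \(L_c''\) for the first and second derivatives of \(L_c\) with respect to \(c\) in the direction \(v\). Since \(V\) is closed, we may differentiate at \(t=0\) to obtain

\[ L_ca\in V_0,\qquad b\,L_c'a\in V_0,\qquad b^2L_c''a\in V_0. \tag{10} \]

Introduce

\[ \mathcal M=\{\phi\in V_0:\phi V_0\subset V_0\},\qquad \mathcal J=\{\nu\in V_0:\nu V_0\subset\mathcal M\}. \]

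Then \(\mathcal M\) is an algebra containing \(1\), and \(\mathcal J\) is an ideal of \(\mathcal M\). By (10) and polarization in \(b\),

\[ L_c'V_0\subset\mathcal M,\qquad L_c''V_0\subset\mathcal J. \]

The identity \((L_c\phi)a=L_c(\phi a)-\phi L_ca\) shows that \(L_c\) preserves \(\mathcal M\), and then that it preserves \(\mathcal J\). The same identity for \(L_c'\) shows that \(L_c'\mathcal M\subset\mathcal J\).

The second \(\mathbf c\)-derivatives of \(L_{c_1}\cdots L_{c_\ell}h_i\) are linear combinations of such words with either one factor replaced by an \(L''\), or two factors replaced by an \(L'\). All of them therefore belong to \(\mathcal J\). Since every state is nonaffine, \(\mathcal J\) has no common zero on \(X\).

By compactness, some finite sum of squares \(\omega\in\mathcal J\) is positive on \(X\). Choose polynomials \(P_j\) with \(P_j(\omega)\omega\to1\) uniformly. Since \(P_j(\omega)\omega\in\mathcal J\), we have \(P_j(\omega)\omega\,ab\in V_0\). In the limit \(ab\in V\), and hence \(ab\in V_0\). ∎

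**Proof of Theorem 5.1:** By the two lemmas, \(V_0\) is an algebra containing \(1\) and the components of all \(H_\ell(\cdot,\mathbf c)\) with \(\mathbf c\in(U')^\ell\). It separates points, by observability. The Stone–Weierstrass theorem gives \(V=C(X)\), so \(w^*\in W\).

The map \((x,u)\mapsto(x,w^*(x))\) is the uniform limit on \(Q\) of \(S_{w^*}E_\lambda\) as \(\lambda\to0\). It is therefore instantaneous. Finally, \(f\) is bounded on \(\mathcal D\), so a short enough duration keeps \(x\) within \(\varepsilon\) of \(x(0)\). ∎

## 6. OPTIMALITY AND GLOBAL CONVERGENCE

A *sampled state feedback* holds \(u=w_j(x(t_j))\) on \([t_j,t_{j+1})\), for a finite partition of \([0,T]\) and maps \(w_j:\Omega\to U\).

**Proposition 6.1.** Suppose that the \(w_j\) are continuous and that the sampled solutions from a compact set \(Q\subset\Omega\) exist on \([0,T]\). Fix a compact set of initial values of \(u\) in \(U\). For each \(\varepsilon>0\), some controller (9) reproduces all these solutions, with state error at most \(\varepsilon\) on \([0,T]\) and input error at most \(\varepsilon\) outside a set of times of measure \(\varepsilon\). The input stays in a compact subset of \(U\) independent of \(\varepsilon\).

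**Proof:** Take \(U'\) as in Theorem 5.1, containing the initial values and all the held values. On each sampling interval, run the controller of Theorem 5.1 for \(w_j\), and then freeze \(u\). As its tolerance tends to zero, the motion converges to the sampled one, uniformly over the compact set of nominal values of \((x,u)\) just before \(t_j\).

Choose the tolerances from the last interval backward. By continuous dependence, each choice remains adequate on a neighborhood of that compact set. This neighborhood determines the accuracy required of the preceding interval. ∎

We return to the optimal control problem of (Hauser, 2002),

\[ \text{minimize}\quad \int_0^Tl(t,x(t),u(t))\,dt+l_T(x(T)),\qquad x(0)=x_0, \]

with \(l\) and \(l_T\) continuous and nonnegative. The cost is \(+\infty\) if the solution does not exist on \([0,T]\). Let \(\mathcal V(x_0)\) be the infimum over all inputs. No convexity is assumed, and the optimal feedback may be discontinuous or may fail to exist.

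**Theorem 6.2.** Let \(\pi\) be a Borel probability measure on \(\Omega\) with \(\mathcal V<\infty\) almost everywhere. For each \(\varepsilon>0\), there is a linear output feedback controller of order \(\max(m,2)\) whose cost is at most \(\mathcal V(x_0)+\varepsilon\) for all \(x_0\) in a compact set of probability at least \(1-\varepsilon\).

**Proof:** Fix a dense sequence in \(U\). For \(J\) a power of two, let \(\mathcal V_J\) be the infimum over inputs that take values in this sequence and are constant on \(J\) equal subintervals. These functions are upper semicontinuous and decrease to \(\mathcal V\). Fix \(J\) so that the set

\[ G=\{\mathcal V_J\le\mathcal V+\varepsilon/3<\infty\} \]

has probability greater than \(1-\varepsilon/3\).

In the dynamic programming recursion for \(\mathcal V_J\), let \(w_j(x)\) be the first member of the sequence that attains the infimum to within \(\varepsilon/(3J)\). This defines a Borel sampled feedback whose cost on \(G\) is at most \(\mathcal V+2\varepsilon/3\).

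Let \(\pi_j\) be the image of \(\pi|_G\) under \(x_0\mapsto x(t_j)\). By Lusin's theorem, \(w_j\) is continuous on a compact set \(C_j\) whose complement has \(\pi_j\)-measure less than \(\varepsilon/(3J)\). Extend \(w_j|_{C_j}\) continuously to \(\Omega\), and compose the extension with the projection onto the convex hull of \(w_j(C_j)\). The result takes values in \(U\).

The states in \(G\) for which \(x(t_j)\in C_j\) for all \(j\) have probability greater than \(1-2\varepsilon/3\). They contain a compact set \(Q\) of probability at least \(1-\varepsilon\). On \(Q\), the continuous and the Borel feedbacks give the same solutions. Apply Proposition 6.1. The inputs remain in a fixed compact set, so the costs converge uniformly on \(Q\) as the tolerance tends to zero. ∎

For the pendulum (5), a second order linear controller that measures only the angle thus comes arbitrarily close, in probability, to the optimal cost for known velocity and known parameters.

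Convergence can also be obtained with no exceptional set.

**Theorem 6.3.** Let \(\Omega=\mathbb R^n\) and \(U=\mathbb R^m\), and let \(f\) and \(h\) be globally Lipschitz. Suppose that a locally Lipschitz state feedback makes the origin globally asymptotically stable. Then there is one linear output feedback controller of order \(\max(m,2)\) on \([0,\infty)\) under which \(x(t)\to0\) for every initial state of the plant and the controller.

**Proof:** We build the controller in stages. All solutions exist during each stage, since the closed loop is globally Lipschitz there.

At the start of stage \(j\), let \(Q_j\) be the compact set of current values of \((x,u)\) that come from initial values of norm at most \(j\). Choose a length \(T_j\ge1\) in which the stabilizing feedback brings all these plant states to within \(1/j\) of the origin. Approximate this feedback by a finely sampled one, and apply Proposition 6.1. Make the total state error at most \(1/j\) during the stage.

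Every solution belongs to \(Q_j\) for all large \(j\), and then ends stage \(j\) with \(|x|\le2/j\). During stage \(j+1\), it stays within \(1/(j+1)\) of a nominal solution that starts within \(2/j\) of the origin. Lyapunov stability of the nominal loop gives \(x(t)\to0\). ∎

Theorem 6.3 asserts convergence of the plant state only. The coefficients of the controller may grow without bound, and the probing in \(u\) need not die out.
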